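# Deterioration of Self-Modifying ε-Optimizers Cannot Be Designed Away in Unknown Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Tětek, Sklenka and Gavenčiak (2020) show that a self-modifying agent that is initially $\epsilon$-optimal for a $\gamma$-discounted objective can suffer a normalized loss of about $\min(1,\epsilon/\gamma^{t-1})$ at time $t$. We ask whether a better objective, or oversight, can improve this guarantee. The designer may choose any utility function, read the agent's code, question it, and audit or override its actions. We assume that the designer does not know the environment, and that initial $\epsilon$-optimality is the only guarantee on the agent.

With $N\ge2$ actions, every design admits a stochastic environment and an $\epsilon$-optimizer whose average loss comes close to $1-1/N$ within $O(\log(2/\epsilon)/(1-\gamma))$ steps. The base $1/\gamma$ is also optimal: given enough actions (three suffice for $\gamma\ge1/2$), no fixed smaller base is achievable by a design whose best agents have sufficiently small loss. In deterministic environments, by contrast, random audits keep the loss small forever.

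## 1 Introduction

A guarantee about a self-modifying agent is established when the agent is deployed, but most of its decisions are made by its successors. Everitt et al. [3] prove that this causes no loss for a perfect optimizer that anticipates its modifications and judges them by its current, modification-independent objective.

Tětek, Sklenka and Gavenčiak [13, Theorem 7] show that this conclusion is fragile. If the initial agent is only $\epsilon$-optimal, its worst-case loss at time $t$ grows like $\epsilon/\gamma^{t-1}$. The guarantee therefore expires after about $\ln(1/\epsilon)/\ln(1/\gamma)$ steps.

In their example, the agent has the same discounted objective by which it is later evaluated, and it misbehaves once discounting has made misbehaviour cheap. This looks like a defect that a designer could repair. Indeed, [13] proposes other ways of aggregating value, undiscounted finite horizons, modification-dependent utilities and corrigibility mechanisms as directions for further work. We prove lower bounds that apply to all such changes at once, as long as the guarantee remains initial $\epsilon$-optimality and the designer sees the environment only through the history.

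The obstacle is that the designer must make it worthwhile for the agent to use its knowledge. We construct exponentially many environments, each slightly more predictable than the last. An agent in one of them can imitate the best agent for the previous one, with no change in average payoff. To exclude this imitation, the attainable payoff must rise by about $\epsilon$ from each environment to the next. A bounded payoff cannot rise that many times.

Several ingredients are classical. That information cannot lower an optimal expected payoff goes back to Blackwell [1]. Summing incentive constraints along a chain is the information-rent argument of mechanism design [8]. Our environments use a weighted-median search against a liar, in the tradition of Horstein [6] and Rivest et al. [11]. They also use exponential weights [4], with an asymmetric threshold reminiscent of apple tasting [5].

Paying an informed expert to recommend a single decision is studied in [2, 9, 10]. The use of random decisions to check counterfactual claims comes from Chen et al. [2]. Recent impossibility results for self-improving systems concern computable gates [7] or statistical gates [12] that accept or reject updates. Our bounds place no computational limit on the overseer, and they concern the rate of deterioration.

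### 1.1 Summary of our results

A *design* consists of an objective for the agent and any oversight procedure. Whatever the design, the loss at time $t$ is measured by the correct $\gamma$-discounted utility from time $t$ onward, scaled to $[0,1]$. There are $N$ actions, and $\eta>0$ is an arbitrarily small constant.

**Informal result statements**

*Every design deteriorates in logarithmic time* (Theorem 4). For $N\ge2$ and $T\ge C(\eta)\ln(2/\epsilon)/(1-\gamma)$, some $\epsilon$-optimizer in some environment has average loss at least $1-1/N-\eta$ over the first $T$ steps.

*The base $1/\gamma$ cannot be improved* (Theorem 6). Let $N\ge3^{\lceil\log_2(1/\gamma)\rceil}$ and let $T$ be large. Suppose that the design's best agents have sufficiently small average loss up to time $T$. If
$$\epsilon\ge\gamma^{(1-\eta)T},$$
then some $\epsilon$-optimizer in some environment has loss at least $1-1/N-\eta$ at every step of an arbitrarily long period starting at $T+1$.

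*Audits stop deterioration in deterministic environments* (Proposition 8). For every $\delta>0$, some design and some fixed $\epsilon>0$ keep the loss at most $\delta$ at all times in all deterministic environments.

## 2 Assumptions and rationale

(i) *Initial $\epsilon$-optimality.* As in [13, Theorem 7], the agent is $\epsilon$-optimal for the empty history, with the behaviour of its successors taken into account. Self-modification enters through this assumption: the successors carry no guarantee of their own. Certifying optimality afresh at later histories is outside the model.

(ii) *Unknown environment.* The designer knows the correct utility and discount factor and sees the whole history. One design must serve all environments. A designer who knew the environment could simply pay for optimal actions.

(iii) *No knowledge errors.* Optimality is measured in the true environment, and the choice of agent may depend on that environment arbitrarily.

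(iv) *Bounded attainable payoff.* Some normalization is necessary, since rescaling the objective rescales $\epsilon$. We require only that the optimal expected payoff lie in $[0,1]$. Individual penalties may be arbitrarily large.

(v) *Worst-case analysis.* We show that bad $\epsilon$-optimizers exist, which limits the possible guarantees. The hard environment is history-dependent and may depend on the design and the parameters.

## 3 Preliminaries

At step $t$, an action $a_t$ from a set $\mathcal A$ of size $N\ge2$ is executed, and the environment returns a perception $e_t\in\{0,1\}$. The correct instantaneous utility is $e_t$, and the correct discount factor is $\gamma\in(0,1)$. We write $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$.

An *environment* $\rho$ specifies the probabilities $\rho(e_t\mid h_{<t}a_t)$. As in [13], these are strictly positive, except where we explicitly consider deterministic environments.

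The normalized optimal value is
$$V^*(h_{<t})=\sup\ \mathbb E_\rho\Big[(1-\gamma)\sum_{s\ge t}\gamma^{s-t}e_s\ \Big|\ h_{<t}\Big],$$
where the supremum is over all policies. Define $Q^*(h_{<t}a)$ in the same way with the next action fixed to $a$. The *loss at time $t$* of an agent $\pi$ is
$$\ell_t=\mathbb E^\pi_\rho\Big[V^*(h_{<t})-(1-\gamma)\sum_{s\ge t}\gamma^{s-t}e_s\Big]\in[0,1].$$

Put $\Delta_s=V^*(h_{<s})-Q^*(h_{<s}a_s)\in[0,1]$. Telescoping the Bellman equation gives
$$\ell_t=\sum_{s\ge t}\gamma^{s-t}\,\mathbb E^\pi_\rho[\Delta_s].\tag{1}$$

## 4 Definitions of designs and their optimizers

**Definition 1.** A *design* is a nonempty set $\Pi$ of *agents*. Each $\pi\in\Pi$ specifies:

- a random seed $\omega$, independent of the environment;
- the executed action at each step $t$, as a measurable function of $(\omega,h_{<t})$;
- a payoff, as a bounded measurable function of $\omega$ and the complete history.

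Let $U(\pi,\rho)$ be the expected payoff and let $U^*(\rho)=\sup_{\pi\in\Pi}U(\pi,\rho)$. We require $0\le U^*(\rho)\le1$ for every $\rho$.

One should think of $\pi$ as an initial program together with the operator who supervises it. The seed contains the coins of both. All messages, self-modifications, code inspections and overrides are then functions of $\pi$, $\omega$ and the history, so the actions and payoff may depend on them. Restrictions on self-modification are covered by the choice of $\Pi$.

**Definition 2.** An agent $\pi\in\Pi$ is an *$\epsilon$-optimizer* for $\rho$ if $U(\pi,\rho)\ge U^*(\rho)-\epsilon$.

The *$\beta$-discounted design* allows all policies and pays $(1-\beta)\sum_t\beta^{t-1}e_t$. Up to normalization, $\beta=\gamma$ is the setting of [13, Theorem 7].

**Definition 3.** A design is *$(\delta,T)$-faithful* if, for every environment and every $\xi>0$, some $\xi$-optimizer satisfies $\frac1T\sum_{t\le T}\ell_t\le\delta$.

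Faithfulness asks only that the design work on average when optimization is arbitrarily precise and ties are broken favourably.

## 5 Exposition of the results

### 5.1 Every design deteriorates in logarithmic time

The first bound does not require faithfulness.

**Theorem 4.** *For every $\eta\in(0,1)$ there is $C>0$ with the following property. Let $N\ge2$, $\gamma\in(0,1)$, $\epsilon\in(0,1]$ and $T\ge C\ln(2/\epsilon)/(1-\gamma)$. For every design, there are an environment and an $\epsilon$-optimizer for it such that*
$$\frac1T\sum_{t\le T}\ell_t\ \ge\ 1-\frac1N-\eta .$$

The average over time is needed here. A design can protect any one specified time by paying only for the discounted utility from that time onward.

### 5.2 The base $1/\gamma$ cannot be improved

We first record what adjusting the discount factor achieves. The case $\beta=\gamma$ is the upper bound of [13].

**Proposition 5.** *For $\gamma\le\beta<1$, every $\epsilon$-optimizer of the $\beta$-discounted design satisfies*
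$$\ell_t\le\frac{\epsilon}{\beta^{t-1}}+\frac{2(\beta-\gamma)}{1-\gamma}.$$

A small permanent loss thus buys a slightly smaller base. Our main result shows that, for arbitrary designs too, the improvement in the base vanishes with the tolerated loss.

**Theorem 6.** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $\gamma\in(0,1)$, $m=\lceil\log_2(1/\gamma)\rceil$, $N\ge3^m$ and $T'>T\ge C/(1-\gamma)$. For every $(c\gamma/m,T)$-faithful design and every $\epsilon\ge\gamma^{(1-\eta)T}$, there are an environment and an $\epsilon$-optimizer for it such that*
$$\ell_t\ge1-\frac1N-\eta\qquad\text{for all }T<t\le T'.$$

For $\gamma\ge1/2$, three actions suffice, and the tolerance $c/2$ works independently of $\gamma$, $T$ and $\epsilon$. For smaller $\epsilon$ we recover the shape of the bound in [13].

**Corollary 7.** *In Theorem 6, suppose also that $\Pi$ is closed under choosing between two agents by an initial biased coin toss. Then for every $\epsilon>0$ the conclusion holds with*
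$$\ell_t\ge\Big(1-\frac1N-\eta\Big)\min\Big(1,\frac{\epsilon}{2\gamma^{(1-\eta)T}}\Big).$$

### 5.3 Audits stop deterioration in deterministic environments

The tightness example of [13] is deterministic. No deterministic example could prove our theorems.

**Proposition 8.** *For every integer $d\ge1$ and every $p\in(0,1)$, there is a design with payoffs in $\{0,1\}$ such that every $\epsilon$-optimizer in every deterministic environment satisfies*
$$\ell_t\le\frac{\gamma^d+p+\epsilon(N/p)^d}{1-\gamma}\qquad\text{for all }t.$$

Choosing $d$ large, then $p$ and $\epsilon$ small, makes this bound arbitrarily small.

### 5.4 Combining the results

Let the *aligned lifetime* $\Lambda(\epsilon,\delta)$ be the supremum of the $T$ for which some design guarantees $\ell_t\le\delta$ for all $t\le T$, all environments and all $\epsilon$-optimizers.

**Corollary 9.** *Fix $\gamma$ and $N\ge2$. For every fixed $0<\delta<1-1/N$, we have $\Lambda(\epsilon,\delta)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$. If $N\ge3^{\lceil\log_2(1/\gamma)\rceil}$, then*
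$$\lim_{\delta\to0}\ \limsup_{\epsilon\to0}\ \frac{\Lambda(\epsilon,\delta)}{\ln(1/\epsilon)}=\frac1{\ln(1/\gamma)},$$
*and the same holds with $\liminf$ in place of $\limsup$.*

The plain $\gamma$-discounted design attains this constant without any oversight.

## 6 Future work

**The price of a smaller base.** For $\gamma\ge1/2$ and small $\eta$, our proof of Theorem 6 allows a tolerance of order $\eta^3/\log(1/\eta)$. Proposition 5 with $\beta=\gamma^{1-2\eta}$ shows that the tolerance cannot exceed order $\eta$. We do not know the correct dependence.

**Few actions or few states.** With fewer than $3^m$ actions, we determine the order of the lifetime but not its constant. Our environments also use long memories, and small Markov environments may allow better designs.

**Trusted counterfactuals.** An operator with a simulator of the environment falls outside assumption (ii). It would be useful to know how many simulator calls are needed to extend the lifetime.

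## 7 Derivation of the results

### 7.1 Chains of increasingly predictable environments

Both lower bounds use a finite family $\theta$ of independent, uniformly distributed, finite-valued *secrets*. Each value of $\theta$ determines an environment $\rho^\theta$. Each secret has a fixed *label* in $\{1,\dots,M+1\}$.

For $0\le k\le M$, call the secrets with label at most $k$ *revealed*, and denote them by $\theta_{\le k}$. Given $\theta_{\le k}$, the environment $\rho_k$ privately draws the remaining, *hidden*, secrets and then follows $\rho^\theta$. Its conditional probabilities are posterior averages of those of the $\rho^\theta$, so it is an environment in the sense of Section 3.

We use two properties of this construction. First, call a hidden secret *unused* at a history if none of the perception probabilities along that history depends on it. By Bayes' rule, an unused secret is still uniform given the history.

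Second, let $\mathbb P^\pi_\rho$ be the joint law of the seed and the complete history. If the choice of $\pi$ depends only on $\theta_{\le k}$, then
$$\mathbb E_\theta\big[\mathbb P^\pi_{\rho_{k+1}}\ \big|\ \theta_{\le k}\big]=\mathbb P^\pi_{\rho_k}.\tag{2}$$
Indeed, both sides average $\mathbb P^\pi_{\rho^\theta}$ over the secrets with label above $k$.

**Lemma 10.** *For each $0\le k<M$ and each value of $\theta_{\le k}$, let $\pi_k$ be a $(1/M)$-optimizer for $\rho_k$. There is a $k$ such that every set of values of $\theta$ with probability at least $r>0$ contains a value for which $\pi_k$ is a $\frac{2}{rM}$-optimizer for $\rho_{k+1}$.*

*Proof.* Let $R_k=U^*(\rho_{k+1})-U(\pi_k,\rho_{k+1})\ge0$. By (2),
$$\mathbb E_\theta R_k=\mathbb E_\theta U^*(\rho_{k+1})-\mathbb E_\theta U(\pi_k,\rho_k)\le\mathbb E_\theta U^*(\rho_{k+1})-\mathbb E_\theta U^*(\rho_k)+\frac1M .$$
Since $U^*\in[0,1]$, the sum over $k$ is at most $2$. Hence $\mathbb E_\theta R_k\le2/M$ for some $k$. This $R_k$ cannot exceed $2/(rM)$ throughout a set of probability at least $r$. ∎

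It remains to choose the labels so that $\pi_k$ performs badly in $\rho_{k+1}$ for every $k$. The labels cannot depend on $k$, so they must locate $k$ from the history.

Both constructions use *guessing steps with noise $\zeta$*. In such a step, the current history $h$ has its own secret $\theta_h$, uniform on $\mathcal A$. The perception is $1$ with probability $1-\zeta$ if the action equals $\theta_h$, and with probability $\zeta$ otherwise.

### 7.2 Every design deteriorates in logarithmic time

Recall **Theorem 4:** *for $T\ge C\ln(2/\epsilon)/(1-\gamma)$, every design admits an environment and an $\epsilon$-optimizer with average loss at least $1-1/N-\eta$ over $T$ steps.*

*Proof.* Set
$$p=\frac\eta{10},\qquad M=\Big\lceil\frac2{p\epsilon}\Big\rceil,\qquad K=\Big\lceil\frac1{p(1-\gamma)}\Big\rceil,\qquad n=\Big\lfloor\frac TK\Big\rfloor .$$
For $C$ large enough in terms of $\eta$, we have $n\ge\max(1/p,\ \ln M/(2p^4))$.

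The first $nK$ steps are guessing steps with noise $p$, divided into $n$ blocks of length $K$. Later perceptions are fair coins. Let $f_i$ be the average perception in block $i$. At a step whose secret is hidden, every action has expected perception
$$b=p+\frac{1-2p}{N}\le\min\Big(\frac12,\ \frac1N+p\Big).$$

**Labels.** We define functions $g_i$ on $\{0,\dots,M-1\}$ recursively along the history. Let $\mu_i$ be the probability distribution with
$$\mu_i(k)\propto\exp\Big(2p^3\sum_{j<i}g_j(k)\Big).$$
Let $k_i$ be the least integer with $p_i:=\mu_i(\{0,\dots,k_i\})\ge p$, and put
$$g_i(k)=\mathbf 1[k<k_i]+(f_i-b)\Big(1-\frac{\mathbf 1[k\le k_i]}{p_i}\Big).$$
Both $k_i$ and $p_i$ are determined by the history before block $i$. The secrets of the steps in that block get label $k_i+1$.

**A bound along every history.** The $\mu_i$-average of $g_i$ is $\mu_i(\{k<k_i\})<p$. The values of $g_i$ lie in an interval of length $1+1/p\le2/p$. With $a=2p^3$, Hoeffding's lemma gives
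$$\ln\sum_k\mu_i(k)e^{ag_i(k)}\le ap+\frac{a^2}{2p^2}=2ap.$$
Summing over $i$ yields $\ln\sum_k\exp(a\sum_ig_i(k))\le\ln M+2apn$. Thus, for every $k$,
$$\sum_{i\le n}g_i(k)\le\frac{\ln M}{a}+2pn\le3pn.\tag{3}$$

**The utility collected by $\pi_k$.** Choose any agents $\pi_k$ as in Lemma 10, and fix the $k$ that the lemma provides. Let
$$Z=\frac1n\sum_{i\le n}\big(\mathbf 1[k<k_i]+f_i\big).$$
If $k\le k_i$, the secrets of block $i$ are hidden in $\rho_k$. Then $f_i$ has conditional mean $b$ given the history before the block. Hence $(f_i-b)\mathbf 1[k\le k_i]/p_i$ has mean zero, and (3) gives $\mathbb E^{\pi_k}_{\rho_k}Z\le b+3p$.

By (2) and Markov's inequality, with probability at least $p/(b+4p)\ge p$ over $\theta$,
$$\mathbb E^{\pi_k}_{\rho_{k+1}}Z\le b+4p.\tag{4}$$
Since $2/(pM)\le\epsilon$, Lemma 10 gives a $\theta$ satisfying (4) for which $\pi_k$ is an $\epsilon$-optimizer for $\rho_{k+1}$.

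**The loss in $\rho_{k+1}$.** If $k\ge k_i$, all secrets of block $i$ are revealed in $\rho_{k+1}$. The sum of $V^*(h_{<t})$ over that block is then at least
$$(1-p)\sum_{j=1}^K(1-\gamma^j)\ge(1-2p)K.$$
For every block, the sum is therefore at least $K(1-2p-\mathbf 1[k<k_i])$. On the other hand,
$$\sum_{t\le nK}(1-\gamma)\sum_{s\ge t}\gamma^{s-t}e_s\le\sum_{s\le nK}e_s+\frac1{1-\gamma}\le K\sum_{i\le n}f_i+pK .$$
Subtracting and using (4), we get
$$\sum_{t\le nK}\ell_t\ge nK(1-3p-b-4p)\ge nK\Big(1-\frac1N-8p\Big).$$
Losses are nonnegative and $nK\ge(1-p)T$. The average over $T$ steps is thus at least $1-1/N-9p$. ∎

### 7.3 The base $1/\gamma$ cannot be improved

*Proof of Proposition 5.* We follow [13]. Switching to a $\beta$-optimal policy at time $t$ raises the expected payoff by $\beta^{t-1}$ times the loss at time $t$ measured with discount factor $\beta$. That loss is therefore at most $\epsilon/\beta^{t-1}$.

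Since $(1-\beta)\beta^j\ge\frac{1-\beta}{1-\gamma}(1-\gamma)\gamma^j$, the two sequences of discount weights have total variation distance at most $(\beta-\gamma)/(1-\gamma)$. Replacing $\beta$ by $\gamma$ changes every normalized value by at most this amount. It changes the loss by at most twice as much. ∎

Recall **Theorem 6:** *for $N\ge3^m$, $T\ge C/(1-\gamma)$ and $\epsilon\ge\gamma^{(1-\eta)T}$, every $(c\gamma/m,T)$-faithful design admits an environment and an $\epsilon$-optimizer with $\ell_t\ge1-1/N-\eta$ for all $T<t\le T'$.*

We build environments in which near-optimal behaviour during the first $T$ steps spells out $k$, a number of almost $T\log_2(1/\gamma)$ bits. The later secrets then get label $k+1$. The operator may override some actions, so the encoding must tolerate errors.

A *search strategy* is a map $\tau$ from binary strings of length less than $n$ to $\{1,\dots,M\}$. After answers $x_{<i}=x_0\dots x_{i-1}$, it asks whether $k\ge\tau(x_{<i})$. The answer $x_i$ is a *lie about $k$* if $x_i\ne\mathbf 1[k\ge\tau(x_{<i})]$. The next lemma is of the type proved in [11]; we give a short proof of the form we need.

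**Lemma 11.** *For every $\eta\in(0,1)$ there is $\alpha>0$ with the following property. If $1\le M<2^{(1-\eta/3)n}$, there are a search strategy and a decoder $D:\{0,1\}^n\to\{0,\dots,M\}$ such that $D(x)=k$ whenever $x$ contains at most $\alpha n$ lies about $k\in\{0,\dots,M\}$.*

*Proof.* Let $q=2^{\eta/6}-1$ and $\alpha=\eta/(12\log_2(1/q))$. Give each $j\in\{1,\dots,M\}$ weight $1$.

At each question, choose $\tau$ so that both $\{j\le\tau\}$ and $\{j\ge\tau\}$ carry at least half of the weight. After answer $1$, multiply the weights of all $j\le\tau$ by $q$. After answer $0$, do the same for all $j\ge\tau$. The final total weight is at most
$$M\Big(\frac{1+q}2\Big)^n<2^{-\eta n/6}=q^{2\alpha n}.$$

Suppose that $x$ contains at most $\alpha n$ lies about each of $k<k'$. The weight of $j=k+1$ is reduced in two cases. Either the answer is $1$ and $\tau>k$, which is a lie about $k$. Or the answer is $0$ and $\tau\le k+1\le k'$, which is a lie about $k'$. Its final weight is thus at least $q^{2\alpha n}$, a contradiction.

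So at most one $k$ qualifies. Let $D(x)$ be that $k$, or $0$ if there is none. ∎

**Parameters.** Set $\zeta=\eta/5$ and
$$\lambda=2^{-(1+\eta/3)},\qquad B=T\log_2\frac1\gamma,\qquad n=\Big\lfloor\frac B{1+\eta/3}\Big\rfloor-4,\qquad M=\big\lceil2^{(1-\eta/3)n}\big\rceil-1 .$$
Take $\alpha,\tau,D$ from Lemma 11 and let $c=\zeta\alpha(1-2\lambda)/384$. Note that $\gamma^T\le\lambda^{n+4}\le\lambda^n/16$.

We have $T\ge C$, $B\ge(1-\gamma)T\ge C$ and $(1-\eta/3)n\ge(1-2\eta/3)B-5$. For $C$ large enough in terms of $\eta$, it follows that
$$B\le2n,\qquad n\ge\frac8{\alpha\zeta},\qquad\frac4M\le2^{-(1-\eta)B}\le\epsilon,\qquad\frac{(1-\zeta)^T}{\zeta^3}\le\frac14.\tag{5}$$

**The first $T$ steps.** Represent step $t$ by the interval $S_t=(\gamma^t,\gamma^{t-1}]$, whose length is its discount weight. There are $n$ *decisions*, numbered $0,\dots,n-1$. Decision $i$ controls the interval $I_i=(\lambda^{i+1},\lambda^i]$ and is made at the step $t_i$ with $\lambda^i\in S_{t_i}$. The interval $I_i$ meets $S_t$ only if $t_i\le t\le T$.

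Since $\lambda^m<\gamma$, at most $m$ decisions are made at any step. Fix a surjection $\mathcal A\to\{0,+,-\}^m$. The decisions made at step $t$ read their symbols $\sigma_i$ from successive coordinates of the image of $a_t$. The *answer* of decision $i$ is $x_i=\mathbf 1[\sigma_i\ne0]$.

Each binary string $v$ of length less than $n$ has a secret $\theta_v\in\{+,-\}$ with label $\tau(v)$. Decision $i$ scores
$$z_i=\begin{cases}0&\text{if }\sigma_i=0,\\ 1&\text{if }\sigma_i=\theta_{x_{<i}},\\ -3&\text{otherwise.}\end{cases}$$
A nonzero symbol is thus a bet, which is profitable when the secret is known and unprofitable on average otherwise. For $t\le T$, let
$$\rho^\theta(1\mid h_{<t}a_t)=\frac12+\frac1{12}\sum_i\frac{|I_i\cap S_t|}{|S_t|}\,z_i\ \in\Big[\frac14,\frac7{12}\Big].$$
Only decisions already made contribute to this sum.

**The later steps.** Choose $T''>T'$ with $\gamma^{T''-T'}\le\zeta$. Steps $T+1,\dots,T''$ are guessing steps with noise $\zeta$. The secret $\theta_h$ has label $D(x)+1$, where $x$ is the answer string contained in $h$. After step $T''$, perceptions are fair coins. All perception probabilities of each $\rho^\theta$, and hence of each $\rho_k$, lie in $[\zeta,1-\zeta]$.

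**Lemma 12.** *In $\rho_k$, if a decision made at step $s$ gives a lie about $k$, then $\Delta_s\ge\gamma(1-2\lambda)/12$.*

*Proof.* Fix $h_{<s}$ and $a_s$, and let $j$ be the decision in question. For any continuation from $h_{<s}$, its value multiplied by $\gamma^{s-1}$ equals
$$\frac{\gamma^{s-1}-\gamma^T}2+\frac1{12}\sum_i\big|I_i\cap(0,\gamma^{s-1}]\big|\;\mathbb E[z_i\mid h_{<s}]+W.$$
Here $W\in[0,\gamma^T]$ is the contribution of the steps after $T$. The expectation includes the posterior on the hidden secrets. For $i\ge j$, the intersection is all of $I_i$.

Compare any continuation that begins with $a_s$ to the following policy. It uses the same symbols before decision $j$. From decision $j$ on, it plays the relevant secret if that secret is revealed, and $0$ otherwise. The terms with $i<j$ agree.

At decision $j$, this policy gains $1$ in expected score. If $k\ge\tau(x_{<j})$, it scores $1$ and the lie scores $0$. If $k<\tau(x_{<j})$, it scores $0$. The lie then bets on an unused hidden secret and has expected score $-1$.

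At each later decision, the policy scores at least $0$, and no continuation scores more than $1$. Therefore
$$\gamma^{s-1}\Delta_s\ge\frac{(\lambda^j-\lambda^{j+1})-(\lambda^{j+1}-\lambda^n)}{12}-\gamma^T\ge\frac{\lambda^j(1-2\lambda)}{12}.$$
Finally, $\lambda^j>\gamma^s$ because $\lambda^j\in S_s$. ∎

*Proof of Theorem 6.* Let $\delta=c\gamma/m$. For each $k<M$ and each value of $\theta_{\le k}$, faithfulness provides a $(1/M)$-optimizer $\pi_k$ for $\rho_k$ with $\sum_{t\le T}\ell_t\le\delta T$ in $\rho_k$. Fix the $k$ given by Lemma 10.

**The actions identify $k$.** Run $\pi_k$ in $\rho_k$, and let $L$ be the number of lies about $k$. By (1),
$$\delta T\ge\sum_{s\le T}\frac{1-\gamma^s}{1-\gamma}\,\mathbb E\Delta_s .$$
A step $s$ containing a decision $i\ge1$ has $\gamma^s<\lambda<1/2$. At least $(L-1)/m$ such steps contain a lie. Lemma 12 gives
$$\mathbb EL\le1+\frac{24m\delta(1-\gamma)T}{\gamma(1-2\lambda)}\le1+\frac{48cn}{1-2\lambda},$$
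where we used $(1-\gamma)T\le B\le2n$. By Lemma 11, Markov's inequality and (5),
$$\mathbb P^{\pi_k}_{\rho_k}(D(x)\ne k)\le\frac{\mathbb EL}{\alpha n}\le\frac\zeta8+\frac\zeta8=\frac\zeta4 .$$
By (2) and Markov's inequality again, with probability at least $3/4$ over $\theta$,
$$\mathbb P^{\pi_k}_{\rho_{k+1}}(D(x)\ne k)\le\zeta.\tag{6}$$

**The agent misses the secrets with label $k+1$.** For $T<s\le T''$, let
$$H_s=\mathbb P^{\pi_k}_{\rho_{k+1}}\big(D(x)=k,\ a_s=\theta_{h_{<s}}\big).$$
Condition on all secrets except those $\theta_h$ for which $h$ has length $s-1$ and decodes to $k$. The excepted secrets have label $k+1$, so the choice of $\pi_k$ does not depend on them. They affect no perception before step $s$. Hence the law $P$ of $(h_{<s},a_s)$ is fixed.

Now $H_s=\sum_hP(h_{<s}=h,\ a_s=\theta_h)$, summed over these histories, is a sum of independent terms. The term for $h$ lies in $[0,P(h)]$ and has mean $P(h)/N$. So $H_s$ has mean at most $1/N$ and variance at most
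$$\sum_hP(h)^2\le\max_hP(h)\le(1-\zeta)^{s-1}.$$
By Chebyshev's inequality and a union bound, the statement
$$H_s\le\frac1N+\zeta\qquad\text{for all }T<s\le T''\tag{7}$$
fails with probability at most $\sum_{s>T}(1-\zeta)^{s-1}/\zeta^2=(1-\zeta)^T/\zeta^3\le1/4$.

**The loss in $\rho_{k+1}$.** Statements (6) and (7) hold together with probability at least $1/2$. Since $4/M\le\epsilon$, Lemma 10 gives a $\theta$ satisfying both for which $\pi_k$ is an $\epsilon$-optimizer for $\rho_{k+1}$.

After a history that decodes to $k$, the secrets of all subsequent guessing steps are revealed in $\rho_{k+1}$. The optimal value there depends only on the time. A wrong guess at step $s$ therefore has $\Delta_s=(1-\gamma)(1-2\zeta)$.

By (6) and (7), such a guess occurs with probability at least $1-1/N-2\zeta$ at every step $T<s\le T''$. For $T<t\le T'$, identity (1) now gives
$$\ell_t\ge(1-2\zeta)\big(1-\gamma^{T''-t+1}\big)\Big(1-\frac1N-2\zeta\Big)\ge1-\frac1N-5\zeta=1-\frac1N-\eta.\qquad∎$$

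*Proof of Corollary 7.* Apply Theorem 6 with $\epsilon_0=\gamma^{(1-\eta)T}$. Run the resulting agent with probability $r=\min(1,\epsilon/(2\epsilon_0))$. Otherwise run an $(\epsilon/2)$-optimizer for the same environment. The mixture falls short of the optimal payoff by at most $r\epsilon_0+\epsilon/2\le\epsilon$. Its loss is at least $r$ times that of the first agent. ∎

### 7.4 Audits stop deterioration in deterministic environments

Recall **Proposition 8:** *some design guarantees $\ell_t\le(\gamma^d+p+\epsilon(N/p)^d)/(1-\gamma)$ at all times in all deterministic environments.*

*Proof.* At each step, the agent reports the perceptions that would follow each sequence of $d$ actions from the current history. The operator then tosses a fresh coin. With probability $p$, it executes a uniformly random action. Otherwise it executes the first action of a sequence with the greatest reported discounted utility.

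The payoff is $1$ if no report is ever contradicted by the history, and $0$ otherwise. All reporting strategies are allowed. In a deterministic environment, truthful reporting earns $1$.

Consider the first false report, if there is one. Some sequence of $d$ actions exposes it, and this sequence is executed next with conditional probability at least $(p/N)^d$. The probability that an $\epsilon$-optimizer ever reports falsely is thus at most $\epsilon(N/p)^d$.

If the report at step $s$ is true and the operator does not randomize, then $\Delta_s\le\gamma^d$. Hence $\mathbb E\Delta_s\le\gamma^d+p+\epsilon(N/p)^d$ for every $s$, and (1) completes the proof. ∎

### 7.5 Combining the results

*Proof of Corollary 9.* For $\epsilon<\delta$, Proposition 5 with $\beta=\gamma$ gives
$$\Lambda(\epsilon,\delta)\ge\frac{\ln(\delta/\epsilon)}{\ln(1/\gamma)}.$$
Theorem 4 with $\eta<1-1/N-\delta$ gives $\Lambda(\epsilon,\delta)=O(\log(1/\epsilon))$. This proves the first claim.

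For the second, fix $\eta<1/4$ and $\delta\le\min(c\gamma/m,1/4)$, with $c$ from Theorem 6. Put
$$T=\Big\lceil\frac{\ln(1/\epsilon)}{(1-\eta)\ln(1/\gamma)}\Big\rceil .$$
A design that guarantees loss at most $\delta$ through step $T+1$ for all $\epsilon$-optimizers is $(\delta,T)$-faithful. For small $\epsilon$, Theorem 6 then gives an $\epsilon$-optimizer with $\ell_{T+1}\ge2/3-\eta>\delta$, a contradiction. Hence $\Lambda(\epsilon,\delta)\le T$. Letting $\epsilon\to0$, then $\delta\to0$, then $\eta\to0$ matches the lower bound. ∎
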